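\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RP}{\mathbb{RP}}

\title{\bf The optimal amount of linear branching for closing the duality gap of quadratic programs with $m$ constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\small{\bf Abstract}\ The $\mathcal S$-procedure is lossless for one quadratic constraint, but usually not for two constraints whose level sets alternate. We determine, up to constant factors, how far it is from being lossless for $m$ arbitrary quadratic constraints. The measure is the number of linear forms whose values must be fixed, adaptively, before the procedure succeeds on every resulting affine subspace. Over all dimensions, the worst case is $\Theta(m^2)$ forms in $\Theta(m)$ successive rounds. The main difficulty is the lower bound, which also shows that no dimension-free increase in the size of the rounds avoids $\Omega(m)$ of them. We then prove that suitable forms can be read off from solutions of SDP relaxations. With this rule, a problem with an ellipsoidal constraint, in which no point violates more than $\kappa$ constraints, has no gap left after $\kappa-1$ rounds. No Slater condition is needed.

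\medskip
{\bf Key words} Non-convex quadratic programming, $\mathcal S$-procedure, arrangement of level sets, SDP relaxation, branching, lower bounds, CDT problem.
\end{quote}

\section{Introduction}

This paper is concerned with the program
\[
{\rm(P)}\qquad \min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,
\]
in which $f,g_1,\dots,g_m$ are polynomials of degree at most two. Given a target value $\gamma$, put $q_0=f-\gamma$ and $q_i=g_i$, and write $q_i(x)=x^TA_ix+2a_i^Tx+\alpha_i$. Duality for (P) is governed by the unsolvability of
\begin{equation}\label{sys}
q_0(x)<0,\quad q_1(x)<0,\quad\dots,\quad q_m(x)<0 .
\end{equation}
A {\it flat} is a nonempty affine subspace. We call a flat $F$ {\it certified} if the $\mathcal S$-procedure succeeds on it, that is,
\[
(\exists\lambda\in\R^{m+1}_+,\ \lambda\ne0)\qquad \lambda_0q_0(x)+\dots+\lambda_mq_m(x)\ge0,\quad\forall x\in F .
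\]
If $\R^n$ is certified, then \eqref{sys} is unsolvable. The known results on the converse fall into the following groups.
\begin{itemize}
\item{[QP1QC]} (one constraint): the converse is the $\mathcal S$-lemma. See P\'olik and Terlaky \cite[2007]{PT}.
\item{[Non-Alter]} (level sets that do not alternate): the SDP relaxation is tight under the conditions of Ye and Zhang \cite[2003]{YZ} and of Nguyen and Sheu \cite[2020]{NS20}. For many non-intersecting constraints, see \cite[2023]{AKW}\cite[2024]{JY}\cite[2024]{AKK}.
\item{[HQ3]} (three homogeneous forms): the converse holds for $n\ge3$ when some linear combination is positive definite \cite[1998]{Polyak}. The other cases are studied by Blekherman and Dunbar \cite[2024]{BD}, for a smooth spectral curve, and by Hoang and Nguyen \cite[2026]{HN}.
\item{[CDT]} (two ellipsoidal constraints): there can be a gap, and Ai and Zhang \cite[2009]{AZ} give a test for it.
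\item{[Fixed $m$]}: the converse fails. Unsolvability can still be studied by algebraic topology \cite[2012]{AL}, and decided in polynomial time by real algebraic geometry \cite[1993]{Bar}\cite[2005]{GP}\cite[2016]{Bie}.
\end{itemize}

For two functions, the work on separation of level sets points to a linear cause of failure. Under a two-sided Slater condition, the $\mathcal S$-lemma with equality breaks down only when a hyperplane separates the two components of a sublevel set \cite[2016]{XWS}\cite[2019]{NS19}\cite[2026]{WSN}. This suggests a measure of the difficulty created by an arbitrary arrangement of level sets: {\it how many linear forms must be fixed before the $\mathcal S$-procedure becomes lossless?} Fixing all directions of negative curvature, as in Vavasis \cite[1992]{Vav}, is enough, but there may be $n$ of them.

A {\it round} on a flat $F$ chooses one or more linear forms and splits $F$ into the flats on which these forms are constant, called the {\it fibers}. A {\it scheme} starts with $\R^n$ and, on each flat that it reaches, either stops or performs a round. The forms may depend in any way on the data and on the flat. The scheme {\it refutes} \eqref{sys} if every branch stops at a certified flat. Define
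\begin{itemize}
\item $r(m)$: the least $r$ such that every unsolvable system \eqref{sys}, in any dimension, is refuted by a scheme with at most $r$ forms on each branch;
\item $d(m)$: the least $d$ such that every such system is refuted by a scheme with at most $d$ rounds on each branch, the number of forms on a branch being bounded by some function of $m$ alone.
\end{itemize}
The $\mathcal S$-lemma says that $r(1)=d(1)=0$. Our first main result gives the order of both quantities.

\begin{theorem}\label{main}
Let $m\ge3$ and $L=\lfloor(m-3)/12\rfloor$. Then
\[
L(L+1)<r(m)\le\frac{m(m+1)}2-1,\qquad L<d(m)\le m-1 .
\]
In particular, $r(m)=\Theta(m^2)$ and $d(m)=\Theta(m)$.
\end{theorem}

The upper bounds come from a short elimination argument in Section 2. The lower bounds, proved in Section 3, are less expected. At a regular minimizer of (P), the Hessian of the Lagrangian has at most $m$ negative eigenvalues, so one might guess that $O(m)$ forms are enough. They are not, because the same constraints can be used again at $\Omega(m)$ different scales, and each scale costs $\Omega(m)$ new forms.

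The elimination argument needs the solution of a non-convex problem to choose each round. Our second main result, Theorem \ref{dive} in Section 4, removes this need. One may solve the SDP relaxation, fix the linearizations of $q_0,\dots,q_m$ at the points supporting its solution, and repeat. Whatever solutions are chosen, $m-1$ rounds suffice, which is optimal up to a constant factor. For a problem with an ellipsoidal constraint, $m$ can be replaced by the largest number of constraints violated at one point. For [Non-Alter] this number is $1$, and no round is needed.

\section{What does branching remove, and at what cost?}

A {\it distribution} on a flat $F$ is a probability measure with finite support in $F$, and $\E$ denotes the mean. Distributions are the feasible solutions of the SDP relaxation. Indeed, the matrices $\E\,(1,x)(1,x)^T$ of distributions on $\R^n$ are exactly the matrices $X\succeq0$ with $X_{00}=1$, and the same holds in coordinates on any flat. Separating the convex hull of $(q_0,\dots,q_m)(F)$ from the open negative orthant gives
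\begin{equation}\label{gordan}
F\text{ is not certified}\iff\text{some distribution on $F$ has }\E q_i<0\text{ for all }i .
\end{equation}

\begin{example}
The following alternating arrangement is taken from \cite{NS20}:
\[
f=(x+2)^2+(y-8)^2,\qquad g_1=-x^2+y^2+9,\qquad g_2=1-x .
\]
Put mass $3/5$ at $(5,4)$ and mass $2/5$ at $(-5,4)$. Then $\E g_1=\E g_2=0$ and $\E f=49$. A feasible point has $x\ge3$ and $x^2\ge y^2+9$, so $f\ge25+y^2+(y-8)^2\ge57$ there. Hence there is a gap. Once $x$ is fixed, all three functions are convex and the gap disappears.
\end{example}

\begin{example}
On $\R^{m-1}$, let $q_0=\sum_i(x_i-x_i^2)$, $q_i=-x_i$ for $1\le i<m$, and $q_m=\sum_ix_i-1$. Then \eqref{sys} is unsolvable. Suppose a scheme uses fewer than $m-1$ forms. The branch through $b=(1/m,\dots,1/m)$ stops at a flat containing a line through $b$. Since $q_0$ is strictly concave, a certificate on this line has $\lambda_0=0$. But then it is negative at $b$. Thus $r(m)\ge m-1$, which is what the count of negative eigenvalues suggests.
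\end{example}

In the rest of this section and in Section 3, a {\it quadratic map} $Q:V\to\R^k$ is a list of $k$ quadratic forms on a finite-dimensional space, and $Q(\cdot,\cdot)$ is the associated symmetric bilinear map.

\begin{proposition}\label{upper}
Let $C\subset\R^k$ be a nonempty open convex cone disjoint from $Q(V)$. There is a scheme on $V$, with at most $\max\{k-2,0\}$ rounds and at most $\sum_{j=2}^{k-1}j$ forms on each branch, such that each final flat $F$ has a vector $\lambda\ne0$ with $\lambda^Tc\le0$ on $C$ and $\lambda^TQ\ge0$ on $F$.
\end{proposition}

\begin{proof}
We use induction on $k$. The case $k=1$ is clear, since $C$ is then a half-line. Let $k\ge2$. After factoring out the common kernel of the forms, $Q(p,\cdot)\ne0$ for all $p\ne0$. By Zorn's lemma we may assume that $C$ is maximal among the open convex cones disjoint from $Q(V)$. If $\overline C$ contains a line through $0$, then $C$ is invariant under translation along it, and we apply the induction hypothesis in the quotient of $\R^k$ by that line.

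Otherwise $\overline C$ is pointed, and some $p\ne0$ has $Q(p)\in\overline C$. If not, the compact image of the unit sphere would miss $\overline C$, and $C$ could be enlarged. As in the classical argument of Dines \cite[1941]{Dines}, we restrict $Q$ to lines:
\[
Q(z+\tau p)=Q(z)+2\tau Q(p,z)+\tau^2Q(p).
\]
Since $C+\overline C\subset C$, it follows that
\begin{equation}\label{elim}
Q(z)\notin C+\R\,Q(p,z),\qquad\forall z\in V .
\end{equation}
The linear map $Q(p,\cdot)$ is not onto, for otherwise $Q(V)$ would contain a neighborhood of $Q(p)$ and meet $C$. So its value is fixed by at most $k-1$ forms, and these make up the first round.

Each fiber lies in a subspace $V_y=\{z:Q(p,z)\in\R y\}$, where $y\ne0$ is in the image of $Q(p,\cdot)$. By \eqref{elim}, $Q(z)$ avoids the open set $C+\R y$ for all $z\in V_y$ with $Q(p,z)\ne0$, and hence by density for all $z\in V_y$. We continue on the fiber with the scheme given by induction for $V_y\to\R^k/\R y$ and the image of $C$. When $k=2$, we have $V_y=V$, and the first round is omitted.
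\end{proof}

Now homogenize \eqref{sys} and let $C$ be the open negative orthant of $\R^{m+1}$. If \eqref{sys} is unsolvable, then by density the homogenized map misses $C$. Proposition \ref{upper} then gives both upper bounds in Theorem \ref{main}.

\section{Unsolvable systems that resist branching}

This section proves the lower bounds, in the following stronger form.

\begin{theorem}\label{lower}
Let $L\ge0$, $R\ge1$ and $m=12L+3$. There are quadratic functions $q_0,\dots,q_m$ on some $\R^n$, with $\max_iq_i(x)>0$ for all $x$, that have the following property. Every scheme that refutes \eqref{sys} with at most $R$ forms on each branch has a branch which begins with $L$ consecutive groups of rounds, containing at least $2L,\,2L-2,\dots,2$ forms respectively, and continues with at least one more round.
\end{theorem}

Such a branch has more than $L$ rounds and more than $L(L+1)$ forms. Since $R$ is arbitrary, and constraints can be repeated to reach other values of $m$, Theorem \ref{main} follows.

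We argue with an adversary, as is usual for oracle lower bounds \cite[1983]{NY}. After each round is announced, the adversary selects one fiber. The resulting sequence of rounds is a {\it play}. Its first {\it stage} is the shortest initial run of rounds containing at least $2L$ forms. The second stage is the shortest subsequent run containing at least $2L-2$ forms, and so on. A play is {\it $L$-short} if it has at most $R$ forms and ends no later than its $L$-th stage. A $0$-short play has no rounds. Forms are counted even when they are zero or redundant, and $R$ is fixed throughout.

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the maximum norm. The goal is to construct, for each $L$, a Euclidean space $V$, a flat $F\subset V$ with $0\notin F$, a quadratic map $Q:V\to\R^{12L+3}$ and a number $\rho>0$ such that:

\medskip
\noindent{\bf(H1)} $Q(x)\ne0$ for all $x\ne0$.

\noindent{\bf(H2)} The adversary has a strategy on $F$ such that, after any $L$-short play and for any $e$ with $\|e\|\le\rho$, the remaining flat carries a distribution with $\E|x|^2=1$ and $\E Q=e$.
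\medskip

The system for $L$ will contain many copies of the system for $L-1$. Only one copy can be in use, and it is selected by the roots of three unknown polynomials of degree $2L-1$. Fewer than $2L$ forms cannot locate these roots. The equations that tie the roots to the copy have a coarser second meaning, namely the equations of the copy itself. This is why each level adds only $12$ equations.

Three lemmas prepare the construction. The first turns approximate equations into exact ones by means of slack variables.

\begin{lemma}\label{pad}
Let $t$ be a nonzero linear form on a Euclidean space $V$, let $G:V\to\R^k$ be a quadratic map, and let $\theta,\beta>0$. Assume:
\begin{itemize}
\item[\rm(G1)] $\|G(x)\|>3\theta\,t(x)^2$ for all $x\ne0$;
\item[\rm(G2)] the adversary has a strategy on $\{t=1\}$ such that, after any $L$-short play, the remaining flat carries a distribution with $\|\E G\|\le\theta$ and $\E|x|^2\le\beta$.
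\end{itemize}
Then {\rm(H1)} and {\rm(H2)} hold for some quadratic map with values in $\R^{k+1}$.
\end{lemma}

\begin{proof}
Let $(d_i,b_i)$ be the vertices of the box $B=[-3\theta,3\theta]^k\times[1,2\beta+6]$. Add one block of variables $z_i\in\R^{R+1}$ for each vertex, keep the flat $\{t=1\}$, and set
\[
Q(x,z)=\Big(G(x)+\sum_i|z_i|^2d_i,\ \ t(x)^2-\sum_i|z_i|^2\Big),\qquad
|(x,z)|^2=\frac{|x|^2+\sum_ib_i|z_i|^2}{\beta+3}.
\]
If $Q(x,z)=0$, then $\|G(x)\|\le3\theta\,t(x)^2$. So $x=0$ by (G1), and then $z=0$. This is (H1).

The adversary follows (G2) on the subspace $z=0$. At most $R$ forms are used, so the $i$-th block contains a unit vector $\zeta_i$ of $\R^{R+1}$ on which they all vanish. Take the distribution from (G2), and let $(e,e')\in\R^k\times\R$ have norm at most $\rho=\frac12\min\{\theta,1\}$. The point
\[
\frac1{1-e'}\big(e-\E G,\ \beta+3-\E|x|^2\big)
\]
lies in $B$, so it is a convex combination $\sum_i\omega_i(d_i,b_i)$. Translate the distribution by $\sum_i\sqrt{(1-e')\omega_i}\,\zeta_i$. It stays in the remaining flat, and now has $\E Q=(e,e')$ and $\E|(x,z)|^2=1$.
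\end{proof}

The next lemma is a standard averaging argument.

\begin{lemma}\label{trace}
Let $H=H_1\oplus\dots\oplus H_N$ be an orthogonal sum, let $S\subset H$ be a subspace of codimension at most $r$, and let $\Pi$ be the orthogonal projection onto $S^\perp$. There is an index $j$ such that
\[
|\Pi y|^2\le\frac rN|y|^2\quad\text{and}\quad|(\Pi y)_j|\le\frac rN|y|,\qquad\forall y\in H_j .
\]
\end{lemma}

\begin{proof}
The diagonal blocks $\Pi_{jj}$ are positive semidefinite, and their traces add up to at most $r$. So one of them has operator norm at most $r/N$. For $y\in H_j$ we have $(\Pi y)_j=\Pi_{jj}y$ and $|\Pi y|^2=y^T\Pi_{jj}y$.
\end{proof}

Let $\mathcal U$ be the space of triples $u=(u_1,u_2,u_3)$ of real polynomials of degree at most $D$ in a variable $\xi$. Polynomials are identified with their coefficient vectors. Put $\bar u=(\xi,\xi,\xi)$, and for $\tau\in\R^3$ put $u(\tau)=(u_1(\tau_1),u_2(\tau_2),u_3(\tau_3))$. All cubes below are closed and parallel to the axes.

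\begin{lemma}\label{roots}
For $D\ge1$ and $0<\eta\le1$, there are $\sigma>0$ and a strategy for the adversary on $\mathcal U$ with the following property. After any play with at most $D$ forms, there is a cube $I\subset[-\eta,\eta]^3$ of side $\sigma$ such that, for every $\tau\in I$, the remaining flat contains some $u$ with $u(\tau)=0$ and $|u-\bar u|\le\eta$.
\end{lemma}

\begin{proof}
There are at most $D$ rounds. We show that after $i$ rounds the conclusion holds with the bound $|u-\bar u|\le(i+1)\eta/(D+1)$, on a cube $I_i$ whose side $\sigma_i$ depends only on $D,\eta,i$. For $i=0$, take $\sigma_0=\eta/(2D+2)$, $I_0=[0,\sigma_0]^3$ and $u_a=\xi-\tau_a$.

Let a new round be announced, and let $S$ be the common kernel of all forms so far, including the new ones. Choose $D+1$ points $\tau^{(0)},\dots,\tau^{(D)}$ that divide the main diagonal of $I_i$ into $D+2$ equal parts. By Lagrange interpolation, the map
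\[
\Phi:\mathcal U\to(\R^3)^{D+1},\qquad \Phi u=\big(u(\tau^{(0)}),\dots,u(\tau^{(D)})\big),
\]
is invertible, and the norm of its inverse is at most a number $K$ depending only on $D$ and $\sigma_i$. Apply Lemma \ref{trace} to $\Phi(S)$ with $r=D$ and $N=D+1$. For some $j$, the map $y\mapsto(y-\Pi y)_j$ on the $j$-th block has an inverse of norm at most $D+1$. Since $y-\Pi y\in\Phi(S)$, we obtain a linear map $\Psi:\R^3\to S$, of norm at most $(D+1)K$, with $(\Psi y)(\tau^{(j)})=y$.

Take the point $u^\circ$ of the current flat that the induction hypothesis provides for $\tau^{(j)}$. The adversary selects its fiber $u^\circ+S$. On $[-1,1]^3$, the map $\tau\mapsto u(\tau)$ is Lipschitz with constant $C|u|$, where $C$ depends only on $D$. Hence, for $\tau$ within a distance of $\tau^{(j)}$ depending only on $D$ and $K$, the linear map $y\mapsto(\Psi y)(\tau)$ is within $1/2$ of the identity. The equation $(u^\circ+\Psi y)(\tau)=0$ then has a solution with
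\[
|\Psi y|\le2(D+1)K\,C|u^\circ|\,|\tau-\tau^{(j)}| .
\]
As $|u^\circ|\le3$, this is at most $\eta/(D+1)$ on a cube $I_{i+1}\subset I_i$ centered at $\tau^{(j)}$, whose side depends only on $D,\eta,\sigma_i$. Finally, take $\sigma=\sigma_D$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{lower}.} We first establish (H1) and (H2) by induction on $L$.

For $L=0$, apply Lemma \ref{pad} to $G(t,y)=(t^2-y^2,\,2ty)$ with $\theta=1/5$ and $\beta=2$. Here (G1) holds because $\|G\|\ge(t^2+y^2)/\sqrt2$. For (G2), take $y=\pm1$ with equal probabilities.

Let $L\ge1$, and let $V',F',Q',\rho$ be given for $L-1$. Put $D=2L-1$. The map $Q'$ has $12L-9=3(2D-1)$ coordinates. We read them as the coefficients of three polynomials $P_1(v),P_2(v),P_3(v)$ of degree at most $2D-2$ in $\xi$. After rescaling $Q'$ and $\rho$, the absolute values of the coefficients of each $P_a(v)$ add up to at most $|v|^2/2$. By (H1), there is $\alpha>0$ with $\|Q'(v)\|\ge\alpha|v|^2$.

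\medskip
\noindent{\it Step 1: the construction.} Below, $C$ and the constants in $O(\cdot)$ depend only on $D$. First choose $\eta\in(0,1]$, small in terms of $D,\alpha,\rho$. Next take $\sigma$ from Lemma \ref{roots}. Last, choose $h\in(0,\sigma/2]$, small in terms of $D,\eta,\sigma,R$. Put
\[
\theta=\eta h^2,\qquad J=h\mathbb Z^3\cap[-\eta,\eta]^3,\qquad V=\R\oplus\mathcal U\oplus(V')^J .
\]
For $x=(t,u,(v_\tau)_{\tau\in J})\in V$, define
\begin{align*}
G_a(x)&=u_a^2-\sum_{\tau\in J}(\xi-\tau_a)^2\big(|v_\tau|^2+P_a(v_\tau)\big),\qquad a=1,2,3,\\
G_4(x)&=t^2-\sum_{\tau\in J}|v_\tau|^2,\qquad\qquad G_5(x)=\theta\eta^{-2}\,|u-t\bar u|^2 .
\end{align*}
Each of $G_1,G_2,G_3$ is a polynomial in $\xi$ with $2D+1$ coefficients. Appending three zero coordinates, we get a quadratic map $G$ with $6D+8=12L+2$ coordinates. By Lemma \ref{pad}, it remains to check (G1) and (G2).

\medskip
\noindent{\it Step 2: proof of {\rm(G1)}.} Suppose that $x\ne0$ and $\|G(x)\|\le3\theta t^2$. If $t=0$, then $G_4$ and $G_5$ force $x=0$. So we may take $t=1$.

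From $G_5$ we get $|u-\bar u|\le\sqrt3\,\eta$. For small $\eta$, each $u_a$ therefore has a root $\tau^*_a\in[-1,1]$. Evaluate $G_a$ at $\xi=\tau^*_a$, use $|P_a(v)(\tau_a^*)|\le|v|^2/2$, and sum over $a$. This gives
\[
\sum_{\tau\in J}|\tau-\tau^*|^2\,|v_\tau|^2\le C\theta=C\eta h^2 .
\]
Let $\tau^\circ$ be a point of $J$ nearest to $\tau^*$. All other points of $J$ are at distance at least $h/2$ from $\tau^*$, so $\sum_{\tau\ne\tau^\circ}|v_\tau|^2=O(\eta)$. From $G_4$ we then get $|v_{\tau^\circ}|^2=1+O(\eta)$.

Since $u_a=\xi+O(\eta)$ and $\tau^\circ=O(\eta)$, we have, coefficient by coefficient,
\[
G_a(x)=-\xi^2P_a(v_{\tau^\circ})+O(\eta).
\]
But $\|G(x)\|\le3\theta\le3\eta$. Hence $\|Q'(v_{\tau^\circ})\|=O(\eta)$, which contradicts $\|Q'(v)\|\ge\alpha|v|^2$ when $\eta$ is small.

\medskip
\noindent{\it Step 3: proof of {\rm(G2)}.} As long as at most $D=2L-1$ forms have been announced, the adversary follows Lemma \ref{roots} on the flat $\{t=1,\ v=0\}$.

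Consider the round that completes the first stage. If the play ends earlier, argue in the same way with an empty round. Let $I$ be the cube available just before this round. It contains $N\ge(\sigma/2h)^3$ points of $J$. Let $H=(V')^{I\cap J}$, and let $S\subset H$ be the common kernel in $H$ of all forms so far, including those of this round. Lemma \ref{trace}, with $r=R$, selects a point $\tau\in I\cap J$. For $y\in V'$, let $\hat y\in H$ be $y$ placed in the block $\tau$, and put
\[
\iota(y)=\hat y-\Pi\hat y\in S .
\]
By Lemma \ref{roots}, the current flat contains a point $(1,u,0)$ with $u(\tau)=0$ and $|u-\bar u|\le\eta$. The adversary selects the fiber through this point. That fiber contains $(1,u,\iota(y))$ for every $y\in V'$. From then on, the adversary restricts each new form to these points and follows the strategy for $Q'$ on $y\in F'$. The rest of the play is $(L-1)$-short.

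Write $u_a=(\xi-\tau_a)w_a$. Dividing $u_a-(\xi-\tau_a)=O(\eta)$ by $\xi-\tau_a$ shows that $w_a=1+O(\eta)$. So $w_a^2-1$ has degree at most $2D-2$, and its coefficients are at most $\rho$ in absolute value when $\eta$ is small. By (H2) for $Q'$, the final flat in $V'$ carries a distribution with
\[
\E|y|^2=1,\qquad\E P_a(y)=w_a^2-1\quad(a=1,2,3).
\]
At the points $(1,u,\hat y)$, we get $\E G_1=\dots=\E G_4=0$ and $0\le G_5\le\theta$.

It remains to replace $\hat y$ by $\iota(y)$, which does not affect $G_5$. The part of any other coordinate of $G$ that depends on $v$ is a block-diagonal quadratic form $\varphi$ of norm at most $C$. Thus $\varphi(\hat y,\Pi\hat y)$ involves only the block $\tau$ of $\Pi\hat y$, and Lemma \ref{trace} gives
\[
|\varphi(\iota(y))-\varphi(\hat y)|\le2|\varphi(\hat y,\Pi\hat y)|+|\varphi(\Pi\hat y)|\le\frac{3CR}N|y|^2\le\frac{24\,CR\,h^3}{\sigma^3}|y|^2 .
\]
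For small $h$, the mean of the right side is at most $\eta h^2=\theta$. This comparison of $h^3$ with $h^2$ is the reason for using three polynomials. The distribution of $(1,u,\iota(y))$ therefore has $\|\E G\|\le\theta$ and $\E|x|^2\le10$. This proves (G2) and completes the induction.

\medskip
\noindent{\it Step 4: passing to inequalities.} Let $m=12L+3$, and let $Q=(Q_1,\dots,Q_m)$ and $F$ satisfy (H1) and (H2). Identify $F$ with some $\R^n$, and on it put
\[
q_0=-\sum_{i=1}^mQ_i-\varepsilon|x|^2,\qquad q_i=Q_i-\varepsilon|x|^2\quad(1\le i\le m).
\]
If $q_i(x)\le0$ for all $i$, then $\|Q(x)\|\le m\varepsilon|x|^2$. For small $\varepsilon>0$ this is impossible, by (H1) and $0\notin F$.

After any $L$-short play, (H2) with $e=0$ gives a distribution with $\E q_i=-\varepsilon$ for all $i$. By \eqref{gordan}, the remaining flat is not certified. So the branch that the adversary selects in a refuting scheme is not $L$-short, which is the assertion of the theorem.\hfill$\Box$

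\section{Solving (P) by branching on SDP solutions}

For $q(x)=x^TAx+2a^Tx+\alpha$ and a point $p$, define the {\it polar function}
\[
q[p](x)=p^TAx+a^T(p+x)+\alpha=q(p)+\tfrac12\nabla q(p)^T(x-p).
\]
It is affine in $x$ and in $p$. Fixing its value is the same as fixing the linearization of $q$ at $p$.

A {\it dive of length $d$} consists of flats $\R^n=F_0\supset F_1\supset\dots\supset F_d$ and distributions $\mu_j$ on $F_j$, $0\le j\le d$, such that
\[
q_i[p]\text{ is constant on }F_{j+1},\qquad\forall\,0\le i\le m,\quad\forall\,j<d,\quad\forall\,p\in\operatorname{supp}\mu_j .
\]
The arrangement of the level sets enters through the first of two assumptions.

\medskip
\noindent{\bf Assumption 1:} $1\le\kappa\le m$, and at no point of $\R^n$ are more than $\kappa$ of the functions $q_1,\dots,q_m$ positive.

\noindent{\bf Assumption 2:} For every $z\ne0$, there is $i\in\{0,\dots,m\}$ with $z^TA_iz>0$.
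\medskip

Assumption 1 always holds with $\kappa=m$. Assumption 2 holds if one constraint is strictly convex.

\begin{theorem}\label{dive}
{\rm(a)} If a dive of length $m-1$ has $\E_{\mu_j}q_i<0$ for all $i,j$, then \eqref{sys} has a solution.

{\rm(b)} Under Assumptions 1 and 2, if a dive of length $\kappa-1$ has $\E_{\mu_j}q_i\le0$ for all $i,j$, then some $x$ satisfies $q_i(x)\le0$ for all $i$.

In both cases there is a solution in the affine hull of the supports of the $\mu_j$.
\end{theorem}

Two lemmas are needed. All homology is singular homology with coefficients in $\mathbb Z/2$, and $\widetilde H$ is reduced homology. We write $\hat q$ for the homogenization of $q$. Points of $\RP^n\supset\R^n$ are represented by unit vectors $(t,x)$, so that $\hat q$ is a function on $\RP^n$.

\begin{lemma}\label{null}
Let $q$ be a quadratic function on $\R^n$, let $q(p)<0$, and put $N=\{q<0\}$.
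\begin{itemize}
\item[\rm(i)] If $q[p]$ is constant on a flat $F$, then the inclusion $N\cap F\to N$ is null-homotopic.
\item[\rm(ii)] The inclusion of $N$ into $\{y\in\RP^n:\hat q(y)<0\}$ is zero on reduced homology.
\end{itemize}
\end{lemma}

\begin{proof}
In suitable affine coordinates $x=(x_+,x_-,x_0)$, we have $q=|x_+|^2-|x_-|^2+c$, where $c$ is either a constant or one of the coordinates in $x_0$. If $c$ is a coordinate, then $N$ is homeomorphic to a half-space. If $c$ is a negative constant, then $N$ is star-shaped. In these cases both claims are trivial.

Let $c\ge0$ be constant. Then $N$ deformation retracts onto the sphere
\[
\Sigma=\{x_+=0,\ x_0=0,\ |x_-|^2=c+1\},
\]
and the retraction keeps the direction of $x_-$.

(i) We have $q[p](x)=p_+^Tx_++c-p_-^Tx_-$. For $x\in N$, the Cauchy--Schwarz inequality gives
\[
|p_+^Tx_++c|\le\sqrt{|p_+|^2+c}\,\sqrt{|x_+|^2+c}<|p_-|\,|x_-| .
\]
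So $q[p](x)<0$ if $x_-$ points along $p_-$, and $q[p](x)>0$ if it points along $-p_-$. On $F$ at most one of these can occur. Hence the image of $N\cap F$ in $\Sigma$ misses a point, and the inclusion is null-homotopic.

(ii) Push $\Sigma$ radially to infinity. This homotopy stays in $\{\hat q<0\}$, and it ends with the double covering of a projective subspace by $\Sigma$. That covering is zero on reduced homology with coefficients in $\mathbb Z/2$.
\end{proof}

The second lemma is a coincidence theorem. It combines the chain approximations of Eilenberg and Montgomery \cite[1946]{EM} with Uspenskij's use of a chain of inclusions, each null-homotopic \cite[1998]{Usp}. We prove the version that we need.

\begin{lemma}\label{coin}
Let $K$ be a contractible finite simplicial complex of dimension at most $\kappa$ in a Euclidean space. Let $Y_0\subset\dots\subset Y_\kappa=Y$ be smooth submanifolds of a compact manifold $Y$. Let $W_j\subset K\times Y_j$ be relatively open sets with $W_j\subset W_{j+1}$, and put $N_j(\lambda)=\{y:(\lambda,y)\in W_j\}$. Assume, for every $\lambda\in K$, that $N_0(\lambda)\ne\emptyset$ and that
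\[
\widetilde H_j(N_j(\lambda))\to\widetilde H_j(N_{j+1}(\lambda))\quad\text{is zero for }0\le j<\kappa .
\]
Then there is a compact set $Z\subset W_\kappa$ such that every continuous map $\phi:Y\to K$ has a point $y$ with $(\phi(y),y)\in Z$.
\end{lemma}

\begin{proof}
For $Z\subset K\times Y$ and $s\subset K$, let $Z[s]$ be the set of $y$ with $(\lambda,y)\in Z$ for some $\lambda\in s$. Let $Z\langle s\rangle$ be the set of $y$ for which this holds for all $\lambda\in s$. We first construct compact sets $Z_j\subset W_j$ and $\delta>0$ such that, for every nonempty $s$ of diameter less than $\delta$,
\begin{equation}\label{carrier}
Z_0\langle s\rangle\ne\emptyset,\qquad Z_j[s]\subset Z_{j+1}\langle s\rangle,\quad\text{and this inclusion is zero on }\widetilde H_j .
\end{equation}

Each $\lambda$ has a closed neighborhood $O$ and a point $y$ with $O\times\{y\}\subset W_0$. Let $Z_0$ be a finite union of such products, the interiors of the sets $O$ covering $K$.

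Suppose $Z_j$ is given, and fix $\lambda$. The compact set $Z_j[\{\lambda\}]$ has a compact neighborhood $B$ in the manifold $N_j(\lambda)$ with finitely generated homology. Since chains have compact support, there is a compact set $B'$ with $B\subset B'\subset N_{j+1}(\lambda)$ such that $\widetilde H_j(B)\to\widetilde H_j(B')$ is zero. By compactness, $\lambda$ has a closed neighborhood $O$ with $Z_j[O]\subset B$ and $O\times B'\subset W_{j+1}$. Let $Z_{j+1}$ be a finite union of such products $O\times B'$, again with the interiors covering $K$. A common Lebesgue number $\delta$ of these covers gives \eqref{carrier}. Put $Z=\bigcup_jZ_j$.

Let $T$ be a subdivision of $K$ with mesh less than $\delta$. We define a chain map $c$ from the simplicial chains of $T$ to the singular chains of $Y$, with $c(s)$ supported in $Z_{\dim s}\langle s\rangle$. A vertex is sent to a point. If $s$ has dimension $j+1$, then $c(\partial s)$ is a reduced cycle in $Z_j[s]$, and by \eqref{carrier} it bounds a chain $c(s)$ in $Z_{j+1}\langle s\rangle$.

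Now let $\phi$ be given. For $z\in K$, choose a vertex $v(z)$ of $T$ whose barycentric coordinate at $z$ is at least $1/(\kappa+1)$. Subdivide all the chains $c(s)$ barycentrically, the same number of times, until each barycentric coordinate of $\phi$ varies by less than $1/(\kappa+1)$ on each singular simplex. If such a simplex has vertices $y_0,\dots,y_j$, then $v(\phi(y_0)),\dots,v(\phi(y_j))$ all have positive coordinates at $\phi(y_0)$. So they span a face of a simplex of $T$ containing $\phi(y_0)$. Send the singular simplex to this face if the $j+1$ vertices are distinct, and to $0$ otherwise. This rule commutes with the boundary.

The composite is a chain map $\Theta$ from the simplicial chains of $T$ to themselves, and it sends vertices to vertices. As $K$ is contractible, the Hopf trace formula shows that the total trace of $\Theta$ is $1$. Hence some simplex $s$ occurs in $\Theta(s)$. This gives a point $y\in Z_{\dim s}\langle s\rangle$ such that $\phi(y)$ lies in a simplex having $s$ as a face. Thus $(\lambda,y)\in Z$ for some $\lambda$ within one mesh of $\phi(y)$. Let the mesh tend to $0$ and use the compactness of $Z$.
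\end{proof}

\noindent{\bf Proof of Theorem \ref{dive}.} All hypotheses survive when every flat is intersected with the affine hull of the supports. So the last assertion follows from the others.

In case (a), put $\kappa=m$. Let $K$ be the set of $\lambda\in\R^{m+1}_+$ with $\sum_i\lambda_i=1$ and with at most $\kappa$ of $\lambda_1,\dots,\lambda_m$ nonzero. It is a complex of dimension $\kappa$. It is a cone with apex $(1,0,\dots,0)$, and so it is contractible.

Suppose first that a dive of length $\kappa-1$ has $\E_{\mu_j}q_i<0$ for all $i,j$. Write $q_\lambda=\sum_i\lambda_iq_i$, and put
\[
N_j(\lambda)=\{x\in F_{\kappa-1-j}:q_\lambda(x)<0\}\quad(j<\kappa),\qquad N_\kappa(\lambda)=\{y\in\RP^n:\hat q_\lambda(y)<0\}.
\]
For every $\lambda$ and $j$, the support of $\mu_j$ contains a point $p$ with $q_\lambda(p)<0$. In particular, $N_0(\lambda)\ne\emptyset$. For $j<\kappa-1$, the function $q_\lambda[p]$ is constant on $F_{j+1}$. Lemma \ref{null}(i), applied inside $F_j$, therefore shows that each inclusion between two of the affine sets $N_0(\lambda),\dots,N_{\kappa-1}(\lambda)$ is null-homotopic. Lemma \ref{null}(ii) handles the last inclusion. By Lemma \ref{coin} and the compactness of $Z$, there is $\eta>0$ such that
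\begin{equation}\label{key}
\text{every continuous }\phi:\RP^n\to K\text{ has a point $y$ with }\hat q_{\phi(y)}(y)\le-\eta .
\end{equation}

(a) If \eqref{sys} is unsolvable, then $\max_i\hat q_i\ge0$ on $\RP^n$, by density. Let $\phi_i$ be proportional to $\max\{\hat q_i+\eta/2,0\}$. Then $\hat q_{\phi(y)}(y)>-\eta/2$ for all $y$, contrary to \eqref{key}.

(b) Suppose there is no solution. By Assumption 2, $\max_i\hat q_i>0$ on all of $\RP^n$. By compactness, $\max_i(\hat q_i-\varepsilon t^2)>0$ for some $\varepsilon>0$. Replace each $q_i$ by $q_i-\varepsilon$. The polar functions change by constants, Assumption 1 still holds, and all the means become negative. So \eqref{key} applies to the new functions. Let $\phi_i$ be proportional to $\max\{\hat q_i,0\}$. By Assumption 1 and density, $\phi$ takes its values in $K$. But $\hat q_{\phi(y)}(y)>0$ for all $y$, contrary to \eqref{key}.\hfill$\Box$

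\medskip
The rounds in a dive can be kept small. By the rank bound of Pataki \cite[1998]{Pat}, a feasible system of $k$ linear equations in a matrix $X\succeq0$ has a solution of rank $s$ with $s(s+1)/2\le k$. Hence any distribution can be replaced by one on the same flat, with the same means of $q_0,\dots,q_m$, whose support spans a flat of dimension $s-1$, where
\begin{equation}\label{rank}
s(s+1)/2\le m+2 .
\end{equation}
Since $q_i[p]$ is affine in $p$, the corresponding round needs at most $(m+1)s$ forms.

By \eqref{gordan}, we can choose such a distribution with negative means on any flat that is not certified. Theorem \ref{dive}(a) says that this rule refutes every unsolvable system \eqref{sys} in at most $m-1$ rounds, with $O(m^{5/2})$ forms on each branch.

\subsection{Finding the optimal value and an optimal solution}

Suppose that (P) is feasible and that one $g_i$ is strictly convex. Let $\nu^*$ be the optimal value. The SDP relaxation on a flat $F$ is
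\[
\nu(F)=\min\{\E f:\ \text{the distribution is on }F,\ \E g_i\le0\ \text{for all }i\}.
\]
Its feasible set of matrices is compact, so the minimum is attained unless $\nu(F)=+\infty$.

Consider the following rule. Discard $F$ if $\nu(F)=+\infty$. Otherwise take an optimal distribution satisfying \eqref{rank}, and fix $f[p]$ and all $g_i[p]$ for $p$ in its support. Call the flats that remain after $\kappa-1$ rounds the {\it leaves}.

\begin{corollary}\label{solve}
Under these hypotheses and Assumption 1,
\[
\nu^*=\min\{\nu(F):F\text{ is a leaf}\}.
\]
If a leaf attains the minimum, then (P) has an optimal solution in the affine hull of the $\kappa$ supports on its branch. This hull has dimension less than $\kappa\sqrt{2m+4}$.
\end{corollary}

\begin{proof}
Let $F$ be a leaf with $\gamma=\nu(F)<\infty$. The relaxation values do not decrease along a branch. So the optimal distributions on this branch form a dive with $\E(f-\gamma)\le0$ and $\E g_i\le0$. By Theorem \ref{dive}(b), the affine hull of the supports contains a feasible point with $f\le\gamma$. Hence $\nu^*\le\nu(F)$.

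On the other hand, the branch through an optimal solution of (P) ends in a leaf with $\nu(F)\le\nu^*$. The bound on the dimension follows from \eqref{rank}.
\end{proof}

For $\kappa=1$, the corollary recovers, for problems with an ellipsoidal constraint, the known tightness of the SDP relaxation when the violation sets are disjoint \cite{JY}. The unsolvability theorem of \cite{NS20} shows that the nondegenerate members of [Non-Alter] have $\kappa=1$. For [CDT], we have $\kappa\le2$ and $s\le2$. A single SDP solution then supplies at most six linear forms, and the optimal value is the least SDP value over their fibers.

\section{Final Discussions}

The arrangement of the level sets controls the number of rounds. Disjoint violation sets need none, one alternating pair needs at most one, and $m$ constraints can need a number proportional to $m$. The dimension plays no part in the upper bounds. In fact, Theorem \ref{dive}(a) holds on any real vector space, because its proof takes place in the affine hull of finitely many points.

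The results concern exact certificates and do not give a faster algorithm for fixed $m$. A round has a continuum of fibers, which must still be searched. Also, the margin $\varepsilon$ of the systems in Section 3 is extremely small, so Theorem \ref{lower} says nothing about solving (P) to moderate accuracy.

Two questions remain open. Theorem \ref{main} places $r(m)/m^2$ asymptotically between $1/144$ and $1/2$, and we do not know the true constant. We also do not know whether the optimal order $m^2$, rather than $m^{5/2}$, can be reached by a rule that only solves convex programs.

\end{document}
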